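\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}{Remark}[section]
\newtheorem{assumption}{Assumption}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\dist}{\operatorname{dist}}

\title{\bf Distribution-Free Causal Network Discovery from Interventional Count Data at a Nearly Parametric Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Single-cell perturbation screens record few reads per gene and cell. Under a Gaussian model for latent expression, a confounded linear network of $p$ genes can be estimated from $n$ cells per perturbation at the rate $(\log p/n)^{1/2}$. Without that model, the latent means on which the estimate rests have no polynomial rate. We show that the network can still be estimated at the rate $(\log p/n)^{1/2-o(1)}$, at bounded sequencing depth and under arbitrary confounding. Each perturbation may shift or replace its target by a random, cell-specific amount, and the laws of this amount and of the errors are both unknown. The result holds on every DAG for almost all edge weights, through an explicit arithmetic condition. We prove that neither this condition nor the $o(1)$ can be dropped. In contrast, for deterministic hard interventions and for changes of a structural coefficient, the optimal rate under bounded errors is $n^{-\Theta(1/\log\log n)}$. Interventions that share one rate under Gaussianity thus differ superpolynomially in the number of cells they require.
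\end{abstract}

\section{Introduction}
Perturb-seq experiments perturb one gene in each cell and then count the transcripts of all genes \citep{replogle}. A main goal is to tell direct regulation from indirect regulation when unmeasured cell states affect many genes at once. \citet{zhangli} achieve this for a latent linear directed acyclic graph (DAG) observed through Poisson counts. Perturbing a gene moves the mean of the latent log-expression along one column of the total-effect matrix, and inverting that matrix gives the network. Their rate $(\log p/n)^{1/2}$ is the same for mean shifts, coefficient changes and hard interventions.

Their passage from counts to latent means uses Gaussianity, which is doubtful for two reasons. Expression distributions vary in shape from gene to gene \citep{sarkar}. The strength of a perturbation also varies from cell to cell, and some cells escape it altogether \citep{papalexi}. Either feature can create a bias that does not shrink with the sample size.

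A natural remedy is to estimate the latent distributions nonparametrically. At bounded depth, however, Poisson deconvolution converges only logarithmically \citep{miao}. This raises a basic question: can direct regulation be learned from polynomially many cells without a parametric model for expression? The answer turns out to depend on the type of intervention.

\paragraph{Our contribution}
Methodologically, we use one responding gene to calibrate each perturbation. Let $b$ be the total effect of the target on that gene. The joint factorial moments of the two genes, up to order $d$, evaluate a single unknown function of one variable at the $d^2$ points $k+bl$. We show that these values determine $b$ to within $e^{O(d^2)}d^{-d^2}$, while sampling error is amplified only by $e^{O(d^2)}$. The gap between these two quantities is the source of the fast rate.

Theoretically, we obtain the entrywise rate $(\log p/n)^{1/2-o(1)}$ for the whole coefficient matrix, with $\log p$ as large as a constant fraction of $n$ (Theorem~\ref{thm:main}). The result covers random shifts and stochastic hard interventions. For shifts, it also allows unknown overdispersion and dropout. It requires no faithfulness, but it does require that some total effect of each regulator not be extremely close to a rational number, unless all of them are exactly rational.

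We then establish the limits of the problem. The exact rate $n^{-1/2}$ is unattainable, and without the arithmetic condition no polynomial rate holds uniformly (Theorem~\ref{thm:sharp}). For deterministic hard interventions and coefficient changes, no polynomial rate holds at almost any effect size (Theorem~\ref{thm:hard}), and we give a matching upper bound.

\paragraph{Related Work}
For directly observed variables, confounded linear networks can be recovered from hard interventions \citep{hyttinen} and from random shifts of unknown law \citep{backshift}. For counts, \citet{saeed} and \citet{zhangli} map observed moments to the moments of a latent Gaussian vector. When a shift is the same in every cell, log fold changes give the total effects under any error law. This is the multiplicative instrumental-variable idea of \citet{mullahy}, and \citet{parkli} develop a log-linear instrumental-variable method for Perturb-seq. The model-free procedures of \citet{hou} and \citet{chen} target graphs over the observed variables. We know of no earlier nearly parametric rate for the latent network when the error law and the perturbation law are both unknown.

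Several of our tools come from elsewhere. Exact and approximate elimination of a mixing law are studied by \citet{bonhomme} and \citet{dhaene}, and our zero-information argument follows the pattern of \citet{chamberlain}. Interpolation at the points $k+bl$ goes back to Schneider's solution of Hilbert's seventh problem. The exponent $d^2\log d$ and its dependence on the arithmetic of $b$ appear in the polynomial inequalities of \citet{coman}. Diophantine conditions also govern boxcar deconvolution \citep{johnstone}, where they concern a known kernel and not the parameter being estimated. Our other lower bounds use moment matching \citep{lepski,wuyang}, and the last step of our estimator is a form of CLIME \citep{clime}.

\paragraph{Organization}
Sections~\ref{sec:model}--\ref{sec:est} give the model, the identification results and the estimator. Section~\ref{sec:theory} states the upper and lower bounds, and Section~\ref{sec:disc} discusses their scope. All proofs are in the Supplementary Materials.

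\section{Statistical Model for Counts under Heterogeneous Perturbations}\label{sec:model}
Write $[p]=\{1,\dots,p\}$ with $p\ge2$, and let $e_m$ be the $m$th basis vector. For a matrix, $\|\cdot\|_{\max}$ is the largest absolute entry, and $\|\cdot\|_{L_1}$ and $\|\cdot\|_{L_\infty}$ are the largest absolute column and row sums. Put $(x)_k=x(x-1)\cdots(x-k+1)$, with $(x)_0=x^0=1$.

In the control environment $m=0$, the latent log-expression vector satisfies
\[
Z^{(0)}=AZ^{(0)}+\varepsilon .
\]
The graph with an edge $i\to j$ whenever $A_{ji}\ne0$ is acyclic, so the total-effect matrix $B=(I-A)^{-1}$ has unit diagonal. The error $\varepsilon$ includes the intercept. Its coordinates may be arbitrarily dependent, which represents unmeasured confounding.

Given $(S,V,Z)$, the counts of a cell are independent, with
\[
X_j\sim\operatorname{Poisson}(S_j\Lambda_j),\qquad \Lambda_j=V_j\exp(Z_j),\qquad j\in[p].
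\]
Here $S_j$ is a known size factor and $V_j\ge0$ is an unobserved technical factor. A gamma factor produces negative binomial counts, and an atom at zero produces dropout. The joint law of $(\varepsilon,V)$ is unknown and is the same in all environments.

Environment $m\in[p]$ targets gene $m$. Each cell draws $W_m$ from an unknown law $\nu_m$, independently of $(\varepsilon,V)$. The $m$th structural equation is replaced in one of two ways, and we know which:
\[
\begin{array}{lll}
\text{(S)}&\text{random shift:}& Z_m=\sum_iA_{mi}Z_i+\varepsilon_m+W_m;\\[2pt]
\text{(H)}&\text{stochastic hard intervention:}& Z_m=W_m .
\end{array}
\]
For a gene of type (H) we require $V_m\equiv1$. Under (S), $e^{W_m}$ is the fraction of expression that survives a knockdown, and $W_m=0$ describes an escaping cell. Since $(I-A)Be_m=e_m$ and $B_{mm}=1$, the two solutions are
\begin{equation}\label{eq:solution}
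Z^{(m)}=Z^{(0)}+W_mBe_m,\qquad\qquad Z^{(m)}=Z^{(0)}+(W_m-Z^{(0)}_m)Be_m .
\end{equation}
We observe $n$ independent copies of $(X,S)$ in each environment. Fix a constant $K\ge2$.

\begin{assumption}[\textbf{Moments}]\label{as:mom}
In every environment, for all $i,j\in[p]$ and all integers $k\ge1$,
\[
S_j\ge1/K,\qquad \E\Lambda_j^k\le e^{Kk^2},\qquad \Pr\{\min(\Lambda_i,\Lambda_j)\ge1/K\}\ge1/K .
\]
\end{assumption}

\begin{assumption}[\textbf{Intervention Strength}]\label{as:int}
We have $\|B\|_{\max}\le K$ and $\nu_m\in\mathcal N_m$. Here $\mathcal N_m$ is the set of laws on $[-K,K]$ with second moment at least $1/K$ under (S), and with variance at least $1/K$ under (H).
\end{assumption}

For suitable $K$, Assumption~\ref{as:mom} covers lognormal, gamma and bounded rates, their finite mixtures, and their zero-inflated versions. The depth does not grow with $n$. Assumption~\ref{as:int} allows constant shifts, and also shifts of mean zero, which produce no mean contrast.

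\begin{remark}[Bias of the Gaussian formula]
Let $\psi$ be the cumulant generating function of $W_m$ and put $b=B_{jm}$. Under (S), the contrast estimated by \citet{zhangli} converges to
\[
2\psi(b)-\tfrac12\psi(2b)=b\,\E W_m-\tfrac13b^3\psi'''(0)+O(b^4).
\]
For skewed $W_m$ this is not proportional to $b$, even when $\varepsilon$ is Gaussian. The log fold change $\psi(b)$ is nonlinear whenever $W_m$ is not constant.
\end{remark}

\section{Identification of the DAG Without a Parametric Error Law}\label{sec:id}
Fix a target $m$ and a gene $j\ne m$. For the environments $e\in\{0,m\}$ and integers $k,l\ge0$, define the observable moments
\begin{equation}\label{eq:g}
g^{(e)}_{kl}=\E_e\left[\frac{(X_m)_k\,(X_j)_l}{S_m^k\,S_j^l}\right]=\E_e[\Lambda_m^k\Lambda_j^l].
\end{equation}
Let $M_\nu(s)=\int e^{sw}d\nu(w)$. Define the contrasts $r_{jkl}$ and the \emph{calibration curve} $\rho_\nu$ by
\begin{equation}\label{eq:r}
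\begin{array}{lll}
\text{(S)}& r_{jkl}=g^{(m)}_{k+1,l}/g^{(0)}_{k+1,l}-g^{(m)}_{kl}/g^{(0)}_{kl},\quad&\rho_\nu(s)=M_\nu(s+1)-M_\nu(s);\\[4pt]
\text{(H)}& r_{jkl}=g^{(m)}_{k+1,l}/g^{(m)}_{kl},&\rho_\nu(s)=M_\nu(s+1)/M_\nu(s).
\end{array}
\end{equation}

\begin{proposition}[\textbf{Identification}]\label{prop:id}
Under Assumptions~\ref{as:mom} and~\ref{as:int}, $\rho_{\nu_m}$ is strictly increasing and
\begin{equation}\label{eq:key}
r_{jkl}=\rho_{\nu_m}(k+lB_{jm}).
\end{equation}
Hence $B_{jm}=\inf\{(k'-k)/l:\ l\ge1,\ r_{jkl}\le r_{jk'0}\}$, and $A$ is identified.
\end{proposition}

The errors, confounders and technical factors have all cancelled in \eqref{eq:key}. The difficulty that remains is that the target's own counts reveal $\rho_{\nu_m}$ only at integers. Polynomial approximation from the first $d$ integers has an error that is only geometric in $d$, while the variance of a $d$th factorial moment grows factorially. That route gives no polynomial rate. We use all the points $k+lB_{jm}$, although their locations depend on the unknown effect.

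Call a real number $b$ \emph{$\kappa$-nonresonant} if
\[
\dist(lb,\Z)\ge e^{-\kappa l}\qquad\text{for all integers }l\ge1 .
\]
The numbers in $[0,1]$ that fail this condition have measure at most $2/(e^\kappa-1)$. Thus almost every real number is nonresonant for some $\kappa$.

\begin{theorem}[\textbf{Stability}]\label{thm:stab}
Let $\nu,\tilde\nu\in\mathcal N_m$ and $b,\tilde b\in[-K,K]$, and suppose that $b$ is $\kappa$-nonresonant. For an integer $D\ge2$, put
\[
\eta=\max_{0\le k,l\le D}|\rho_\nu(k+bl)-\rho_{\tilde\nu}(k+\tilde bl)| .
\]
There is a constant $C$, depending only on $K$ and $\kappa$, such that
\[
|\tilde b-b|+\sup_{|s|\le(K+1)D}|\rho_\nu(s)-\rho_{\tilde\nu}(s)|\le e^{CD^2}\big(\eta+D^{-D^2}\big).
\]
\end{theorem}

No arithmetic condition is placed on the competitor $\tilde b$. To see the idea, put $H=(\rho_\nu-\rho_{\tilde\nu})/\rho_{\tilde\nu}'$. At the points $k+bl$, we have $H(s+1)\approx H(s)$ and $H(s+b)\approx H(s)+\tilde b-b$. Interpolation extends both relations to a whole interval with very little loss. A periodic function cannot have a constant nonzero increment, so $\tilde b-b$ must be small. The theorem also recovers the curve itself, so one nonresonant gene calibrates the response of every other gene.

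\section{Estimation of the Total Effects and the Causal Coefficient Matrix}\label{sec:est}
Fix an error probability $\alpha\in(0,1)$ and set
\[
\omega_n=\sqrt{\log(p/\alpha)/n},\qquad D=\min\{d\in\Z:\ d\ge2,\ d^{-d^2}\le\omega_n\}.
\]
Let $R$ be a known bound on $\|I-A\|_{L_1}$ and $\|I-A\|_{L_\infty}$. The estimator has three steps.

\begin{enumerate}
\item \textbf{Factorial moments.} Split each environment into $J=\lceil8\log\{2p^2(D+2)^2/\alpha\}\rceil$ blocks of $\lfloor n/J\rfloor$ cells. Estimate each moment \eqref{eq:g} with $k,l\le D+1$ by the median of its block averages. Substitute into \eqref{eq:r} to obtain $\widehat r_{jkl}$, setting undefined ratios to zero.

\item \textbf{Calibration.} For each target $m$, minimize
\begin{equation}\label{eq:loss}
\max_{j\ne m}\ \max_{0\le k,l\le D}\big|\widehat r_{jkl}-\rho_\nu(k+lb_j)\big|
\end{equation}
over $\nu\in\mathcal N_m$ and $b_j\in[-K,K]$. A minimizer exists by compactness. Set $\widehat B_{jm}=\widehat b_j$ and $\widehat B_{mm}=1$.

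\item \textbf{Inversion.} Let $\widehat\Theta$ minimize $\|\Theta\widehat B-I\|_{\max}$ subject to $\|\Theta\|_{L_\infty}\le R$. This is a linear program. Return $\widehat A=I-\widehat\Theta$.
\end{enumerate}

The procedure does not use $\kappa$ and involves no search over graphs. For a single gene and a fixed $b_j$, bounding \eqref{eq:loss} is a convex feasibility problem in $\nu$. When some response is nonresonant, one may fit each gene separately and keep the fitted law that best explains all genes. By Theorem~\ref{thm:stab}, the resulting loss is $e^{O(D^2)}\omega_n$, which is all that our proof requires.

\section{Theoretical Properties}\label{sec:theory}

\begin{assumption}[\textbf{Nonresonance}]\label{as:res}
For each $m$, either some entry $B_{jm}$ is $\kappa$-nonresonant, or every entry $B_{jm}$ is rational with denominator at most $\kappa$. Here $\kappa\ge1$.
\end{assumption}

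A gene without children satisfies the second alternative. If $m$ has children and $j$ is the first of them in a topological order, then $B_{jm}=A_{jm}$. It therefore suffices that the nonzero edge weights be $\kappa$-nonresonant one at a time. On every DAG, almost all weights satisfy the assumption for some $\kappa$. Exact cancellation between paths is allowed.

\begin{theorem}[\textbf{Estimation and Graph Recovery}]\label{thm:main}
Suppose Assumptions~\ref{as:mom}, \ref{as:int} and~\ref{as:res} hold. There are constants $C,\omega_0>0$, depending only on $K$ and $\kappa$, with the following property. If $\omega_n\le\omega_0$, then with probability at least $1-\alpha$,
\[
\|\widehat B-B\|_{\max}\le\xi_n,\qquad \|\widehat A-A\|_{\max}\le2R^2\xi_n,\qquad\text{where }\ \xi_n=\omega_n^{\,1-C/\log\log(1/\omega_n)} .
\]
If every nonzero entry of $A$ has magnitude at least $a_{\min}>4R^2\xi_n$, then on the same event thresholding $\widehat A$ at $a_{\min}/2$ recovers the DAG exactly.
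\end{theorem}

Thus $(R^2/a_{\min})^{2+o(1)}\log(p/\alpha)$ cells per perturbation suffice. The exponent $2$ is the one required in a regular parametric model.

\begin{remark}[Confidence sets]
Assumption~\ref{as:res} need not be checked to obtain valid inference. The set of all fits whose loss \eqref{eq:loss} is below the bound \eqref{eq:rhat} contains the truth with probability $1-\alpha$, whether or not the assumption holds. When it holds, the proof shows that every fit in this set obeys the bound of Theorem~\ref{thm:main}.
\end{remark}

The lower bounds need only three genes, with $S=V=1$. Let $A(b,t)$ have entries
\[
A_{21}=1,\qquad A_{32}=b+t,\qquad A_{31}=-t,
\]
and zeros elsewhere. At $t=0$ the graph is the chain $1\to2\to3$, and for $t\ne0$ it also has the edge $1\to3$. The columns of $B$ are $(1,1,b)^\top$, $(0,1,b+t)^\top$ and $e_3$, so only the second depends on $t$. We specify the errors through the control law $P$ of $Z$, by $\varepsilon=(I-A)Z$. Genes 1 and 3 receive the constant shift $-1$. Two sequences of models are \emph{indistinguishable} if the total variation distance between the laws of their entire data sets tends to zero.

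\begin{theorem}[\textbf{Limits under Random Shifts}]\label{thm:sharp}
Let $P$ be any law with bounded support. Consider models with control law $P$ in which gene 2 receives a random shift with values in $[-2,-1]$.
\begin{itemize}
\item[(a)] For every irrational $b$, there is $t_n\to0$ with $\sqrt n\,t_n\to\infty$ such that, whenever $|t_n'|\le t_n$, some models with matrices $A(b,0)$ and $A(b,t_n')$ are indistinguishable.
\item[(b)] For every $c>0$, there are $b_n\to1$ and $t_n\to0$, with $t_n\ge n^{-c}$ for large $n$, such that some models with matrices $A(b_n,0)$ and $A(b_n,t_n)$ are indistinguishable.
\end{itemize}
\end{theorem}

In (a), take $b$ to be a Lebesgue density point of the set of $2$-nonresonant numbers that belongs to this set. We can then choose $t_n'\in[t_n/2,t_n]$ so that both models satisfy Assumption~\ref{as:res}. Hence $\xi_n$ cannot be replaced by a multiple of $\omega_n$ in Theorem~\ref{thm:main}. Part (b) shows that an arithmetic restriction is intrinsic to the problem: without one, no estimator has a uniform polynomial rate.

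We next consider two other interventions on gene 2, with known constants $w_0$ and $\delta\ne0$:
\[
\begin{array}{lll}
\text{(D)}&\text{deterministic hard intervention:}&Z_2=w_0;\\[2pt]
\text{(C)}&\text{coefficient change:}&Z_2=(1+\delta)Z_1+w_0+\varepsilon_2 .
\end{array}
\]
Type (C) is the mechanism shift of \citet{zhangli}, and $\delta=-1$ gives their hard intervention. The error law is still the same in all environments.

\begin{theorem}[\textbf{Deterministic Interventions and Coefficient Changes}]\label{thm:hard}
Fix an intervention of type (D) or (C). For almost every $b$, the following holds for every $P$ that has bounded support and a density bounded away from zero on some box. There are a constant $C$ and $t_n\to0$, with $t_n\ge n^{-C/\log\log n}$ for large $n$, such that the chain $A(b,0)$ with control law $P$ is indistinguishable from a model with matrix $A(b,t_n)$ and a control law with the same support. Under (D), this remains true if genes 1 and 3 also receive deterministic hard interventions.
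\end{theorem}

The true errors may be independent and uniform here. The mere possibility of confounding is enough to hide the edge. The next result shows that the order of the exponent is correct.

\begin{proposition}[\textbf{Matching Upper Bound}]\label{prop:upper}
Suppose that $V=1$, $S_j\ge1/K$ and $|Z_j|\le K$ in every environment. In place of (S) and (H), suppose only that $\E Z^{(m)}-\E Z^{(0)}=\gamma_mBe_m$ with $|\gamma_m|\ge1/K$. There are $c,\omega_0>0$ depending only on $K$, and an estimator, such that for $\omega_n\le\omega_0$, with probability at least $1-\alpha$,
\[
\|\widehat A-A\|_{\max}\le2R^2\,\omega_n^{\,c/\log\log(1/\omega_n)} .
\]
\end{proposition}

The proposition applies to the models of Theorem~\ref{thm:hard} when $|w_0|$ is large enough. Detecting an edge of size $a$ then takes $a^{-\Theta(\log\log(1/a))}$ cells. Table~\ref{tab} collects the rates.

\begin{table}[h]
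\centering
\caption{Rates for fixed $p$, bounded depth and bounded errors of unknown law.}\label{tab}
\smallskip
\begin{tabular}{lll}
\toprule
Intervention&Rate for almost all weights&Source\\
\midrule
Shift known to be constant&$n^{-1/2}$&log fold changes\\
Random shift&$n^{-1/2+o(1)}$, but not $n^{-1/2}$&Theorems \ref{thm:main}, \ref{thm:sharp}\\
Stochastic hard&$n^{-1/2+o(1)}$&Theorem \ref{thm:main}\\
Deterministic hard&$n^{-\Theta(1/\log\log n)}$ at the chain&Theorem \ref{thm:hard}, Prop.~\ref{prop:upper}\\
Coefficient change&$n^{-\Theta(1/\log\log n)}$ at the chain&Theorem \ref{thm:hard}, Prop.~\ref{prop:upper}\\
\bottomrule
\end{tabular}
\end{table}

\section{Discussion}\label{sec:disc}
Setting a variable to a fixed value is often regarded as the ideal experiment. With shallow counts and an unknown error law, it is much less informative than setting the variable to a random value, even when that value is unobserved and its law is unknown. Types (S) and (H) confine the unknown part of the moment equations to one function of one variable, which the data overdetermine. Types (D) and (C) involve noninteger moments of the joint control law, and confounding leaves those moments nearly free.

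Our model and that of \citet{zhangli} are not nested. They allow the Gaussian error covariance to change across environments. Theorem~\ref{thm:main} requires an invariant error law and a bounded perturbation that is independent of the cell's state. The constants in our proof are large and the exponent approaches $1/2$ slowly, so we make no claim about performance at current sample sizes. The exact order of the $o(1)$ term, the weakest arithmetic condition, and the case of unbounded $W_m$ remain open.

\appendix
\section*{Supplementary Materials}
The letters $c$ and $C$ denote positive constants that may change from line to line. In Sections~\ref{app:id} and~\ref{app:up} they depend only on $K$ and $\kappa$.

\section{Proofs of the Identification Results}\label{app:id}

\begin{proof}[Proof of Proposition~\ref{prop:id}]
Put $b=B_{jm}$. Assumption~\ref{as:mom} makes all moments in \eqref{eq:g} finite and positive. By \eqref{eq:solution} and independence,
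\[
g^{(m)}_{kl}=M_{\nu_m}(k+bl)\,g^{(0)}_{kl}\ \ \text{under (S)},\qquad
g^{(m)}_{kl}=M_{\nu_m}(k+bl)\,\E\big[V_j^le^{l(Z^{(0)}_j-bZ^{(0)}_m)}\big]\ \ \text{under (H)}.
\]
This gives \eqref{eq:key}. Under (S), $\rho_\nu'(s)=\int w(e^w-1)e^{sw}d\nu$. Under (H), with $d\nu_s=e^{sw}d\nu/M_\nu(s)$,
\[
\rho_\nu'(s)=\tfrac12\iint(w-w')(e^w-e^{w'})\,d\nu_s(w)\,d\nu_s(w').
\]
On $[-K,K]$ we have $(w-w')(e^w-e^{w'})\ge e^{-K}(w-w')^2$. Also, $e^{sw}$ and $M_\nu(s)$ both lie in $[e^{-K|s|},e^{K|s|}]$. Hence, for all $\nu\in\mathcal N_m$ and all real $s$,
\begin{equation}\label{eq:slope}
\rho_\nu'(s)\ge ce^{-C|s|},\qquad |\rho_\nu'(s)|+|\rho_\nu''(s)|\le Ce^{C|s|}.
\end{equation}
In particular, $r_{jkl}\le r_{jk'0}$ if and only if $k+bl\le k'$.
\end{proof}

Call $F$ a \emph{transform} if $F(s)=\int e^{sw}d\sigma(w)$ for a real signed measure $\sigma$ on $[-C,C]$ with total variation at most $C$. After enlarging $C$, this class is closed under sums, products, differentiation, bounded multiples and bounded translations. A transform satisfies $|F^{(N)}(s)|\le C^{N+1}e^{C|s|}$ for all $N$.

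\begin{lemma}\label{lem:small}
Let $b\in[-K,K]$ be $\kappa$-nonresonant, let $d\ge2$ be an integer, and let $F$ be a transform. Then
\[
\sup_{|s|\le(K+1)d}|F(s)|\le e^{Cd^2}\Big\{\max_{0\le k,l<d}|F(k+bl)|+d^{-d^2}\Big\}.
\]
\end{lemma}

\begin{proof}
Apply Lagrange interpolation at the $N=d^2$ distinct nodes $k+bl$. Every node is within $Cd$ of $s$. Since $N!\ge(d^2/e)^N$, the remainder is at most
\[
C^{N+1}e^{Cd}(Cd)^N/N!\le e^{Cd^2}d^{-d^2}.
\]
It remains to bound each Lagrange basis polynomial by $e^{Cd^2}$. Its numerator is at most $(Cd)^N$. For the node $(k_0,l_0)$, the absolute value of its denominator is the product of $|k-k_0+b(l-l_0)|$ over $(k,l)\ne(k_0,l_0)$.

Fix $l$. The $d$ numbers $k-k_0+b(l-l_0)$ have unit spacing, so the $(i+1)$th smallest absolute value is at least $i/2$. The smallest is at least $e^{-\kappa d}$ when $l\ne l_0$, and it is omitted when $l=l_0$. Each $l$ therefore contributes at least $e^{-\kappa d}2^{-d}(d-1)!\ge(cd)^d$. The denominator is at least $(cd)^N$, as required.
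\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:stab}]
Write $\theta=\tilde b-b$, $\rho=\rho_\nu$ and $\tilde\rho=\rho_{\tilde\nu}$. Both types of curve have the form $\rho=U/Q$, where $U$ and $Q$ are transforms and $Q(s)\ge e^{-K|s|}$. Write $\tilde\rho=\tilde U/\tilde Q$ in the same way.

\emph{Step 1: an inequality at each order.} We show that, for some constant $C_1$,
\begin{equation}\label{eq:scale}
|\theta|\le G_d\big(\eta+\theta^2+d^{-d^2}\big),\qquad G_d=e^{C_1d^2},\quad 2\le d\le D .
\end{equation}
Let $H=(\rho-\tilde\rho)/\tilde\rho'$. At $s=k+bl$ with $0\le k,l\le d$, we have $|\rho(s)-\tilde\rho(s+\theta l)|\le\eta$. Taylor's theorem and \eqref{eq:slope} give
\begin{equation}\label{eq:H}
|H(k+bl)-\theta l|\le e^{Cd}(\eta+\theta^2).
\end{equation}
Put $T=Q\tilde Q^2\tilde\rho'=Q(\tilde U'\tilde Q-\tilde U\tilde Q')$. Both $T$ and $TH=(U\tilde Q-\tilde UQ)\tilde Q$ are transforms, and $T(s)\ge ce^{-C|s|}$. It follows that
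\begin{align*}
F_1(s)&=T(s)T(s+1)\{H(s+1)-H(s)\},\\
F_2(s)&=T(s)T(s+b)\{H(s+b)-H(s)-\theta\}
\end{align*}
are transforms. By \eqref{eq:H}, both are at most $e^{Cd}(\eta+\theta^2)$ in absolute value at the nodes $k+bl$ with $0\le k,l<d$. Apply Lemma~\ref{lem:small} and divide by the factors $T$. On $[-K,K]$, both expressions in braces are then bounded in absolute value by $e^{Cd^2}(\eta+\theta^2+d^{-d^2})$. Finally, for every continuous $H$,
\[
\int_0^1\{H(s+b)-H(s)\}\,ds=\int_0^b\{H(s+1)-H(s)\}\,ds,
\]
as one sees by taking an antiderivative. The left side is within the above bound of $\theta$, and the right side is within $K$ times that bound of zero. This proves \eqref{eq:scale}.

\emph{Step 2: a crude initial bound.} We claim that for each $\theta_0>0$ there are $D_0$ and $\eta_0>0$, depending only on $\theta_0$ and $K$, such that $D\ge D_0$ and $\eta\le\eta_0$ imply $|\theta|<\theta_0$. Take $l=\lceil2/\theta_0\rceil$, $k=\lceil Kl\rceil$ and $D_0=2k$. If $\theta\ge\theta_0$, some integer $i$ satisfies $bl+1\le i\le\tilde bl$. Then $0\le k+i\le D$, and
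\[
\rho(k+i)\le\tilde\rho(k+i)+\eta\le\tilde\rho(k+\tilde bl)+\eta\le\rho(k+bl)+2\eta .
\]
By \eqref{eq:slope}, this forces $\eta\ge ce^{-Cl}$. If $\theta\le-\theta_0$, choose $\tilde bl\le i\le bl-1$ and reverse the comparisons. Any $\eta_0<ce^{-Cl}$ proves the claim.

\emph{Step 3: removing the quadratic term.} Choose $d_0\ge2$ such that $8G_dG_{d+1}\le d^{d^2}$ for all $d\ge d_0$. Use Step 2 with $\theta_0=1/(2G_{d_0})$. We may assume that
\[
D\ge\max(D_0,d_0),\qquad\eta\le\min\{\eta_0,\,1/(8G_D^2)\},
\]
because otherwise the desired bound on $|\theta|\le2K$ holds after enlarging $C$. Then $|\theta|\le1/(2G_{d_0})$.

Suppose $|\theta|\le1/(2G_d)$ for some $d_0\le d\le D$. The quadratic term in \eqref{eq:scale} is then at most $|\theta|/2$, so
\begin{equation}\label{eq:lin}
|\theta|\le2G_d\big(\eta+d^{-d^2}\big).
\end{equation}
If $d<D$, the right side is at most $1/(4G_D)+1/(4G_{d+1})\le1/(2G_{d+1})$. By induction, \eqref{eq:lin} holds at $d=D$.

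\emph{Step 4: the curve.} By \eqref{eq:slope}, $|\rho-\tilde\rho|\le\eta+e^{CD}|\theta|$ at the nodes $k+bl$. Apply Lemma~\ref{lem:small} with $d=D$ to the transform $Q\tilde Q(\rho-\tilde\rho)=U\tilde Q-\tilde UQ$, and divide by $Q\tilde Q\ge e^{-CD}$. Together with \eqref{eq:lin}, this completes the proof.
\end{proof}

\section{Proofs of the Upper Bounds}\label{app:up}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
As $\omega_n\to0$, the definition of $D$ gives $D\to\infty$ and
\begin{equation}\label{eq:D}
D^2\le C\log(1/\omega_n)/\log\log(1/\omega_n).
\end{equation}
In particular, $e^{CD^2}\omega_n\to0$ for every fixed $C$.

\emph{Moments.} If $X\sim\operatorname{Poisson}(S\Lambda)$ and $S\ge1/K$, then
\begin{equation}\label{eq:var}
\E\big[(X)_k^2/S^{2k}\mid S,\Lambda\big]=\sum_{i=0}^k\binom ki^2i!\,S^{-i}\Lambda^{2k-i}\le(\Lambda+Kk)^{2k},
\end{equation}
where we used $\binom ki i!\le k^i$. By conditional independence, the Cauchy--Schwarz inequality and Assumption~\ref{as:mom}, each statistic in \eqref{eq:g} with $k,l\le D+1$ has variance $\sigma^2\le e^{CD^2}$.

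We have $J/n\le CD\omega_n^2\le1$ when $\omega_0$ is small. By Chebyshev's inequality, a block average errs by more than $2\sigma/\lfloor n/J\rfloor^{1/2}$ with probability at most $1/4$. By Hoeffding's inequality, the median does so with probability at most $e^{-J/8}$. There are at most $2p^2(D+2)^2$ moments. With probability at least $1-\alpha$, all of them are therefore estimated to within $e^{CD^2}\omega_n$. Assumption~\ref{as:mom} also gives $K^{-1-k-l}\le g^{(e)}_{kl}\le e^{CD^2}$. On this event, for all targets $m$,
\begin{equation}\label{eq:rhat}
\max_{j\ne m}\ \max_{0\le k,l\le D}|\widehat r_{jkl}-r_{jkl}|\le e^{C_2D^2}\omega_n,
\end{equation}
where $C_2$ depends only on $K$.

\emph{Total effects.} Fix $m$, and let $\rho$ and $\widehat\rho$ be the true and fitted curves. By \eqref{eq:key}, the loss of the truth is at most the right side of \eqref{eq:rhat}, and so is the loss of the minimizer. Thus
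\begin{equation}\label{eq:fit}
|\rho(k+lB_{jm})-\widehat\rho(k+l\widehat B_{jm})|\le\eta:=2e^{C_2D^2}\omega_n\qquad(j\ne m,\ 0\le k,l\le D).
\end{equation}
Suppose that some entry of column $m$ is nonresonant. Apply Theorem~\ref{thm:stab} to that entry. Since $D^{-D^2}\le\omega_n$, we obtain $|\rho-\widehat\rho|\le e^{CD^2}\omega_n$ on $[-K,K]$. For every $j\ne m$, the case $(k,l)=(0,1)$ of \eqref{eq:fit} now gives $|\widehat\rho(\widehat B_{jm})-\widehat\rho(B_{jm})|\le e^{CD^2}\omega_n$. By \eqref{eq:slope}, $|\widehat B_{jm}-B_{jm}|\le e^{CD^2}\omega_n$.

Otherwise each entry has the form $B_{jm}=i/l$ with integers $1\le l\le\kappa$ and $|i|\le K\kappa$. Take $\omega_0$ so small that $D\ge2K\kappa$. Using \eqref{eq:fit} at $(|i|,l)$ and at $(|i|+i,0)$ gives
\[
\big|\widehat\rho(|i|+l\widehat B_{jm})-\widehat\rho(|i|+i)\big|\le2\eta,
\]
so $|\widehat B_{jm}-B_{jm}|\le C\eta$. In both cases, \eqref{eq:D} yields $\|\widehat B-B\|_{\max}\le\xi_n$.

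\emph{Inversion.} The matrix $\Theta=I-A$ is feasible, so $\|\widehat\Theta\widehat B-I\|_{\max}\le\|\Theta(\widehat B-B)\|_{\max}\le R\xi_n$. Hence $\|\widehat\Theta B-I\|_{\max}\le2R\xi_n$. Since $\widehat\Theta-\Theta=(\widehat\Theta B-I)\Theta$ and $\|\Theta\|_{L_1}\le R$, we obtain $\|\widehat A-A\|_{\max}\le2R^2\xi_n$. The statement on thresholding follows.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:upper}]
On $[e^{-K},e^K]$, the polynomial $K-\sum_{i=1}^d(1-e^{-K}\lambda)^i/i$ is within $Ce^{-cd}$ of $\log\lambda$. Its coefficients have absolute sum at most $C2^d$. Replace each $\lambda^k$ by $(X_j)_k/S_j^k$. The resulting statistic has mean within $Ce^{-cd}$ of $\E Z_j$, and by \eqref{eq:var} its standard deviation is at most $(Cd)^d$.

Medians of block averages estimate all $p(p+1)$ latent means to within $Ce^{-cd}+(Cd)^d\omega_n$, with probability at least $1-\alpha$. Take $d=\lfloor\log(1/\omega_n)/\{2\log\log(1/\omega_n)\}\rfloor$, so that $(Cd)^d\le\omega_n^{-1/2}$. Estimate $Be_m$ by dividing the $m$th mean contrast by its $m$th coordinate, as \citet{zhangli} do. This multiplies the error by at most a constant, because $|\gamma_m|\ge1/K$. The inversion step above completes the proof.
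\end{proof}

\section{Proofs of the Lower Bounds}\label{app:low}
Constants may now depend on $P$, $b$, $w_0$, $\delta$ and the integer $q$ below, but not on $n$, $d$ or $t$. For a function $\varphi$ on an interval, write $\mathcal L\varphi(s)=\int e^{sw}\varphi(w)\,dw$.

\begin{lemma}\label{lem:interp}
Fix a nondegenerate compact interval $I$ and an integer $q\ge1$. For an integer $d\ge1$, let $s_1,\dots,s_J\in[-qd,qd]$ be nodes listed with multiplicity, with $J\le qd$ and at most $q$ nodes in any closed interval of length one. Suppose distinct nodes are at least $3h$ apart, where $0<h\le1$. Let $T$ be analytic and bounded by $\tau$ on the closed discs of radius $h$ about the nodes, and real at real points. Then there is a real function $\varphi$ on $I$ with
\[
\|\varphi\|_\infty\le e^{Cd}h^{-3q}\tau
\]
such that $\mathcal L\varphi$ interpolates $T$ at the nodes, with multiplicity. Here $C$ depends only on $I$ and $q$.
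\end{lemma}

\begin{proof}
Shrinking $I$, assume that $I=[a,a+\ell]$ with $\ell\le1$. Put $N=qd$, and let $\varphi$ take the values $\varphi_0,\dots,\varphi_{N-1}$ on $N$ equal consecutive pieces of $I$. Then $\mathcal L\varphi(s)=\chi(s)\Pi(v(s))$, where
\[
v(s)=e^{s\ell/N},\qquad\chi(s)=\int_a^{a+\ell/N}e^{sw}dw,\qquad\Pi(z)=\sum_i\varphi_iz^i .
\]
On the rectangle $|\operatorname{Re}s|\le N+1$, $|\operatorname{Im}s|\le1$, we have $|v|\le e^2$, $|\chi|\ge e^{-Cd}$ and $|v(s)-v(s')|\ge c|s-s'|/N$.

Let $\Pi$ be the Hermite interpolant, of degree less than $J$, of $T/\chi$ regarded as a function of $v$. Its coefficients are real. With $\Psi(z)=\prod_i\{z-v(s_i)\}$, Hermite's formula is
\[
\Pi(z)=\frac1{2\pi\mathrm i}\oint\frac{\Psi(v(s))-\Psi(z)}{v(s)-z}\,\frac{T(s)\,v'(s)}{\chi(s)\,\Psi(v(s))}\,ds,
\]
where the contour consists of the circles of radius $h$ about the distinct nodes.

For $s$ on the contour, every distance $|s-s_i|$ is at least $h$. At most $q(2r+1)$ nodes lie within distance $r$ of $s$. So, for $i>3q$, the $i$th smallest distance is at least $i/(3q)$. Since $J!/N^J\ge e^{-N}$,
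\[
|\Psi(v(s))|\ge(c/N)^J\,h^{3q}\,J!\,(3q)^{-J}\ge h^{3q}e^{-Cd}.
\]
For $|z|=10$, the first fraction in the integral is at most $e^{Cd}$ in modulus. Hence $|\Pi(z)|\le e^{Cd}h^{-3q}\tau$ on that circle, and Cauchy's estimate gives the same bound for every $\varphi_i$.
\end{proof}

Let $\pi(\mu)=(e^{-\mu}\mu^i/i!)_{i\ge0}$ be the Poisson mass function. It is an entire function of $\mu\in\mathbb C$ with values in $\ell_1$, and $\|\pi(\mu)\|_1\le e^{2|\mu|}$. From now on, take
\begin{equation}\label{eq:d}
d=\lceil3\log n/\log\log n\rceil,\qquad\text{so that }\ n\,e^{Cd}d^{-d}\to0\ \text{ for every fixed }C .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
The models share their control law and columns 1 and 3 of $B$. Only environment 2 can distinguish them. Define
\[
f_{x,y}=\int\pi(e^{z_1})\otimes\pi(xe^{z_2})\otimes\pi(ye^{z_3})\,dP(z).
\]
Under $A(b,t)$, the counts in that environment have mass function $\int f_{e^w,e^{(b+t)w}}\,d\nu_2(w)$. For the chain, let $\nu_2=\nu$ be uniform on $[-2,-1]$.

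\emph{Part (a).} Let $f$ be the mass function under the chain. Since $P$ has bounded support, for multi-indices $i$ we have $f(i)\ge c^{1+|i|}/i!$. For $(x,y)$ in a compact subset of $\mathbb C^2$, we also have $|f_{x,y}(i)|\le C^{1+|i|}/i!$. Thus $(x,y)\mapsto f_{x,y}$ is entire with values in the Hilbert space with norm $\|u\|^2=\sum_i|u(i)|^2/f(i)$.

Let $\mathcal T$ be the closure of the vectors $u_\varphi=\int\varphi(w)f_{e^w,e^{bw}}\,d\nu$ with $\varphi$ bounded and real. Suppose a real vector $u$ is orthogonal to $\mathcal T$. The entire function $F(x,y)=\langle f_{x,y},u\rangle$ then satisfies $F(e^w,e^{bw})=0$ on $[-2,-1]$, and hence for all complex $w$. Add integer multiples of $2\pi\mathrm i$ to $w$. Because $b$ is irrational, $F(e^w,\cdot)$ has infinitely many zeros on a circle. So $F\equiv0$. It follows that $\mathcal T$ contains every $f_{x,y}$ with $x,y$ real, and therefore contains
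\[
\dot f=\frac{\partial}{\partial t}\int f_{e^w,e^{(b+t)w}}\,d\nu\,\Big|_{t=0}.
\]

Given $L\ge1$, choose a bounded $\varphi$ with $\|\dot f+u_\varphi\|\le L^{-2}$. Taking the inner product with the unit vector $f$ shows that $|\int\varphi\,d\nu|\le L^{-2}$. After centering $\varphi$, the norm is at most $2L^{-2}$. For small $|t|$, equip $A(b,t)$ with the shift law $(1+t\varphi)\nu$. Its mass function is $f+t(\dot f+u_\varphi)+O(t^2)$ in norm. For $|t|\le L/\sqrt n$ and large $n$, its chi-square divergence from $f$ is at most $5/(nL^2)$. The divergence between the samples is then at most $e^{5/L^2}-1$. Let $L=L_n\to\infty$ slowly enough, and put $t_n=L_n/\sqrt n$.

\emph{Part (b).} Fix an integer $q>2/c$, where $c$ is the exponent in the statement. For $\beta\in[1/2,1)$, define
\[
T(s)=M_\nu(k+\beta(s-k))-M_\nu(s)\qquad\text{on }|s-k|\le1/3,\quad k=0,\dots,d-1 .
\]
Then $|T|\le e^{Cd}(1-\beta)$. Apply Lemma~\ref{lem:interp} on $[-2,-1]$, with $2q$ in place of $q$ and each node $k$ repeated $q$ times. If $1-\beta=e^{-C_3d}$ with $C_3$ large, we obtain $\|\varphi\|_\infty\le1$. Since $T(0)=0$, the measure $\tilde\nu=(1+\varphi)\nu$ is a probability law. It satisfies
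\[
M_{\tilde\nu}^{(l)}(k)=\beta^lM_\nu^{(l)}(k)\qquad(0\le k<d,\ 0\le l<q).
\]
Put $\theta=n^{-2/q}$, $b_n=1+\theta$ and $t_n=\theta/\beta-\theta$. Then $t_n\ge n^{-2/q}e^{-C_3d}\ge n^{-c}$ for large $n$. Equip $A(b_n,t_n)$ with the shift law $\tilde\nu$.

Both mass functions have the form $\E f_{x,xe^u}$ with $x=e^W$. Under the chain, $u=\theta W$ and $W\sim\nu$. Under the alternative, $u=\theta W/\beta$ and $W\sim\tilde\nu$. By construction, the moments $\E[x^ku^l]$ agree for $k<d$ and $l<q$. In both models, $0<x\le1$ and $|u|\le4\theta$.

Expand $f_{x,xe^u}=\sum_{k,l}c_{kl}x^ku^l$. Its $\ell_1$ norm is at most $e^{C(1+|x|)}$ for complex $x$ and $|u|\le1$. Cauchy's estimates at $|x|=d$ and at $|x|=2$ give
\[
\|c_{kl}\|_1\le\min\{e^{Cd}d^{-k},\,C2^{-k}\}.
\]
The unmatched terms therefore contribute at most $e^{Cd}d^{-d}+C(4\theta)^q=o(1/n)$ to the $\ell_1$ distance. The total variation distance between the samples is at most $n$ times this quantity.
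\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
\emph{Reduction to moments.} It suffices to match, in every environment, the moments $\E e^{k^\top Z}$ for $k\in\{0,\dots,d-1\}^3$. To see this, note that all rates $\mu_j$ are bounded. Apply Cauchy's estimate to $\zeta\mapsto\bigotimes_j\pi(\zeta\mu_j)$ on $|\zeta|=d$. It shows that $\bigotimes_j\pi(\mu_j)$ is within $e^{Cd}d^{-d}$, in $\ell_1$, of its Taylor polynomial of total degree less than $d$. By \eqref{eq:d}, this error is $o(1/n)$.

Under $A(b,t)$, the latent vector in environment 2 is
\[
Z+(w_0+\delta Z_i)\,(0,1,b+t)^\top ,
\]
where $Z$ has the control law. Here $i=1$ under (C), while $i=2$ and $\delta=-1$ under (D). Its moments are
\[
m_k(P,b+t)=\int\exp\big[k^\top z+\{k_2+(b+t)k_3\}(w_0+\delta z_i)\big]\,dP(z).
\]
Put $\tilde b=b+t$ with $0<t\le e^{-3d}$. We seek a control law $d\tilde P=dP+\Phi(z)\,dz$, with $\Phi$ supported on a box $I_1\times I_2\times I_3$ where the density of $P$ is at least $c_0\in(0,1]$. The moments in environments 0 and 2 match if, for all $k$,
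\begin{equation}\label{eq:match}
\int e^{k^\top z}\Phi\,dz=0,\qquad\int e^{k^\top z+\delta(k_2+\tilde bk_3)z_i}\,\Phi\,dz=y_k,
\end{equation}
where $y_k=e^{-w_0(k_2+\tilde bk_3)}\{m_k(P,b)-m_k(P,\tilde b)\}$. We have $|y_k|\le e^{Cd}t$, and $y_k=0$ when $k_3=0$. Under (D), neither $y_k$ nor the second integrand depends on $k_2$.

\emph{Separation of the nodes.} For almost every $b$ there is $c_1\in(0,1)$ such that
\[
\dist\{\delta(k_2+bk_3),\Z\}\ge c_1e^{-k_2-k_3}\qquad(k_2\ge0,\ k_3\ge1).
\]
Indeed, the values of $b$ in a unit interval that violate one of these inequalities have total measure at most $Cc_1$. For large $d$, it follows that $\dist\{\delta(k_2+\tilde bk_3),\Z\}\ge c_1e^{-2d}/2$ whenever $k_2<d$ and $1\le k_3<d$.

\emph{Construction.} Let $i'=3-i$. Lemma~\ref{lem:interp}, with $T$ constant on each disc, gives functions $\psi_{j,l}$ on $I_j$ such that $\|\psi_{j,l}\|_\infty\le e^{Cd}$ and $\mathcal L\psi_{j,l}(l')=\mathbf 1\{l=l'\}$ for $0\le l,l'<d$.

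For each pair $(k_{i'},k_3)$ with $k_3\ge1$, the same lemma gives a function $\varphi_{k_{i'},k_3}$ on $I_i$ such that
\[
\mathcal L\varphi_{k_{i'},k_3}(k_i)=0,\qquad\mathcal L\varphi_{k_{i'},k_3}\big(k_i+\delta(k_2+\tilde bk_3)\big)=y_k\qquad(0\le k_i<d).
\]
Under (C) the nodes form two progressions of unit spacing. Under (D) the second family reduces to the single node $-\tilde bk_3$. In both cases we may take $h=c_1e^{-2d}/6$, so $\|\varphi_{k_{i'},k_3}\|_\infty\le e^{Cd}t$. The function
\[
\Phi(z)=\sum_{0\le k_{i'}<d}\ \sum_{1\le k_3<d}\varphi_{k_{i'},k_3}(z_i)\,\psi_{i',k_{i'}}(z_{i'})\,\psi_{3,k_3}(z_3)
\]
satisfies \eqref{eq:match}, and $\|\Phi\|_\infty\le e^{C_4d}t$ for a constant $C_4$.

Take $t=t_n=\tfrac12c_0e^{-(C_4+3)d}$. Then $\|\Phi\|_\infty\le c_0/2$ and $\int\Phi\,dz=0$. So $\tilde P$ is a probability law with the same support as $P$. By \eqref{eq:d}, $t_n\ge n^{-C/\log\log n}$ for large $n$.

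\emph{The other environments.} Columns 1 and 3 of $B$ do not depend on $t$. Constant shifts of genes 1 and 3 therefore multiply the control moments by the same factors in both models. Under (D), suppose that these genes receive deterministic hard interventions instead. By \eqref{eq:solution}, each moment in environment 1 or 3 is the control expectation of $e^{k_2z_2}$ times a function of $(z_1,z_3)$ that is common to both models. The integral of such a function against $\Phi$ vanishes, because every $\mathcal L\varphi$ vanishes at $k_2$. All the required moments match.
\end{proof}

\begin{thebibliography}{99}\small
\bibitem[Bonhomme(2012)]{bonhomme} Bonhomme, S. (2012). Functional differencing. \emph{Econometrica} 80, 1337--1385.
\bibitem[Cai et~al.(2011)]{clime} Cai, T., W. Liu, and X. Luo (2011). A constrained $\ell_1$ minimization approach to sparse precision matrix estimation. \emph{J. Amer. Statist. Assoc.} 106, 594--607.
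\bibitem[Chamberlain(2010)]{chamberlain} Chamberlain, G. (2010). Binary response models for panel data: identification and information. \emph{Econometrica} 78, 159--168.
\bibitem[Chen et~al.(2026)]{chen} Chen, L., W. Pan, and X. Shen (2026). Proxy-adjusted causal discovery from targeted interventions. arXiv:2609.23897.
\bibitem[Coman and Poletsky(2010)]{coman} Coman, D. and E. A. Poletsky (2010). Polynomial estimates, exponential curves and Diophantine approximation. \emph{Math. Res. Lett.} 17, 1125--1136.
\bibitem[Dhaene and Weidner(2023)]{dhaene} Dhaene, G. and M. Weidner (2023). Approximate functional differencing. \emph{SERIEs} 14, 379--416.
\bibitem[Hou et~al.(2026)]{hou} Hou, X., K. Park, and H. Li (2026). Statistical inference for causal discovery under selection and latent variables via single-target interventions. arXiv:2609.28856.
\bibitem[Hyttinen et~al.(2012)]{hyttinen} Hyttinen, A., F. Eberhardt, and P. O. Hoyer (2012). Learning linear cyclic causal models with latent variables. \emph{J. Mach. Learn. Res.} 13, 3387--3439.
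\bibitem[Johnstone and Raimondo(2004)]{johnstone} Johnstone, I. M. and M. Raimondo (2004). Periodic boxcar deconvolution and Diophantine approximation. \emph{Ann. Statist.} 32, 1781--1804.
\bibitem[Lepski et~al.(1999)]{lepski} Lepski, O., A. Nemirovski, and V. Spokoiny (1999). On estimation of the $L_r$ norm of a regression function. \emph{Probab. Theory Related Fields} 113, 221--253.
\bibitem[Miao et~al.(2024)]{miao} Miao, Z., W. Kong, R. K. Vinayak, W. Sun, and F. Han (2024). Fisher--Pitman permutation tests based on nonparametric Poisson mixtures with application to single cell genomics. \emph{J. Amer. Statist. Assoc.} 119, 394--406.
\bibitem[Mullahy(1997)]{mullahy} Mullahy, J. (1997). Instrumental-variable estimation of count data models: applications to models of cigarette smoking behavior. \emph{Rev. Econ. Stat.} 79, 586--593.
\bibitem[Papalexi et~al.(2021)]{papalexi} Papalexi, E. et al. (2021). Characterizing the molecular regulation of inhibitory immune checkpoints with multimodal single-cell screens. \emph{Nat. Genet.} 53, 322--331.
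\bibitem[Park and Li(2026)]{parkli} Park, K. and H. Li (2026). The ARGEN method for Perturb-seq, as described in Section 1 of Chen et al. (2026).
\bibitem[Replogle et~al.(2022)]{replogle} Replogle, J. M. et al. (2022). Mapping information-rich genotype-phenotype landscapes with genome-scale Perturb-seq. \emph{Cell} 185, 2559--2575.
\bibitem[Rothenh\"ausler et~al.(2015)]{backshift} Rothenh\"ausler, D., C. Heinze, J. Peters, and N. Meinshausen (2015). backShift: learning causal cyclic graphs from unknown shift interventions. \emph{Advances in Neural Information Processing Systems} 28.
\bibitem[Saeed et~al.(2020)]{saeed} Saeed, B., A. Belyaeva, Y. Wang, and C. Uhler (2020). Anchored causal inference in the presence of measurement error. \emph{Uncertainty in Artificial Intelligence}.
\bibitem[Sarkar and Stephens(2021)]{sarkar} Sarkar, A. and M. Stephens (2021). Separating measurement and expression models clarifies confusion in single-cell RNA sequencing analysis. \emph{Nat. Genet.} 53, 770--777.
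\bibitem[Wu and Yang(2016)]{wuyang} Wu, Y. and P. Yang (2016). Minimax rates of entropy estimation on large alphabets via best polynomial approximation. \emph{IEEE Trans. Inform. Theory} 62, 3702--3720.
\bibitem[Zhang and Li(2026)]{zhangli} Zhang, Y. and H. Li (2026). Causal network discovery from interventional count data with latent linear DAGs. arXiv:2603.25838.
\end{thebibliography}
\end{document}
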